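\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\mmse}{mmse}

\begin{document}

\title[State evolution for the $\ell_1$ tail minimization]{State evolution and spark-level recovery for the $\ell_1$ tail minimization with Gaussian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

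\begin{abstract}
The $\ell_1$ tail minimization of Lai, Li and Mondo solves a sequence of weighted $\ell_1$ problems with one $m\times N$ sensing matrix. It was reported to recover $s$-sparse signals for $m/2<s<m$. We determine its exact asymptotic behavior after any fixed number of iterations, for real Gaussian matrices with $s,m,N$ proportional and signals with a limiting amplitude law of finite variance. The $t$-th iterate is described by $2t$ scalar equations, and the signal is recovered in a bounded number of iterations if and only if these equations eventually have no solution. The same equations describe reweighted $\ell_1$ minimization. Two iterations of tail minimization pass the Donoho--Tanner threshold for every amplitude law. Any ratio $s/m<1$ is reached if the amplitudes are spread over sufficiently many scales. For $s/m$ close to $1$, on the other hand, no bounded number of iterations recovers Gaussian amplitudes, and no number of iterations at all recovers amplitudes from a fixed law bounded away from zero.
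\end{abstract}

\maketitle

\section{Introduction}

In compressed sensing, a vector $x\in\R^N$ with $s$ non-zero entries is to be reconstructed from $b=Ax$, where $A\in\R^{m\times N}$ and $m<N$. The standard decoder is basis pursuit,
\begin{equation}\label{BP}
(\ell_1):\quad \min_z\ \|z\|_1\quad\text{subject to } Az=b.
\end{equation}
For Gaussian $A$ its performance is known exactly. If $m/N\to\delta$ and $s/N\to\rho$, it succeeds for $\rho<\rho_{DT}(\delta)$ and fails for $\rho>\rho_{DT}(\delta)$, where $\rho_{DT}(\delta)<\delta$ is the Donoho--Tanner threshold \cite{Donoho,DT,Stojnic09,ALMT}.

Lai, Li and Mondo \cite{LLM} showed that, for a full-spark matrix, almost every $s$-sparse vector is determined by its measurements as soon as $s<m$. They also gave numerical evidence that an iterated form of \eqref{BP} works for $m/2<s<m$, and left its analysis open. This paper gives that analysis for Gaussian matrices, which are the matrices of their experiments.

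\subsection*{Tail minimization and reweighting}
Start with the weights $\omega^0=(1,\dots,1)$. For $t=1,2,\dots$, let $z^t$ solve
\begin{equation}\label{LP}
\min_z\ \sum_j\omega_j^{t-1}|z_j|\quad\text{subject to } Az=b,
\end{equation}
and update the weights by one of the following rules.
\begin{enumerate}
\item[(T)] \emph{Tail minimization} \cite{LLM}. Let $T_t$ index the $s$ entries of $z^t$ of largest magnitude, with ties broken by index. Put $\omega^t=0$ on $T_t$ and $\omega^t=1$ elsewhere.
\item[(R)] \emph{Reweighted $\ell_1$ minimization.} Put $\omega^t_j=\psi(|z^t_j|)$, where $\psi:[0,\infty)\to(0,\infty)$ is continuous, non-increasing and non-constant. Cand\`es, Wakin and Boyd \cite{CWB} use $\psi(u)=1/(u+\epsilon)$.
\end{enumerate}
If \eqref{LP} has several solutions, we take any one with at most $m$ non-zero entries, as the simplex method does.

The difficulty is that the weights depend on $A$ from the second step on, so formulas for fixed weights do not apply; see the discussion in \cite{Stojnic13}. Wang and Yin \cite{WY} gave sufficient conditions for a related support detection scheme, and pointed out the role of fast decaying amplitudes. Khajehnejad, Xu, Avestimehr and Hassibi \cite{KXAH} proved that a two-step scheme passes $\rho_{DT}$ for amplitude laws with enough mass near zero, without determining its threshold.

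Exact asymptotics are known for a single convex program \cite{BM12,TOH}, including basis pursuit \cite{LW}, and for message passing algorithms \cite{Bolthausen,BM11}. Message passing for the log-sum penalty that underlies (R) is studied in \cite{MRO}. The works closest to ours are \cite{CAD}, which treats two regression estimators with a common design by a conditional form of Gordon's inequality, and \cite{CCPV}, which proves a state evolution for sequences of saddle point updates under strong convexity assumptions. Linear programs such as \eqref{LP} do not satisfy those assumptions.

\subsection*{Theoretical contribution}
All our results concern real Gaussian matrices with $s,m,N$ proportional. The main one, Theorem \ref{main}, assumes that the non-zero entries of $x$ have a limiting law with finite variance. Under either rule, it gives the limiting joint law of the entries of $x,z^1,\dots,z^t$ for every fixed $t$, up to the step at which the error vanishes. It also identifies that step. For tail minimization this is a necessary and sufficient condition for exact recovery in a bounded number of iterations, with no critical case left out.

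The proof has two ingredients. First, a linear program reveals one vector of $\ker A$ and one vector of the row space, and changes the law of the rest of the kernel only by a density of polynomial size. Second, these two vectors are monotone functions of a common vector. This forces equality in two applications of Gordon's theorem, and the equality is the state evolution.

We then turn to the range $m/2<s<m$. Tail minimization passes $\rho_{DT}$ in two iterations for every amplitude law (Theorem \ref{two}). It reaches any ratio $s/m<1$, on all supports simultaneously, for signals with few entries in each dyadic range of magnitudes (Theorem \ref{spread}). However, in a bounded number of iterations neither rule passes the threshold of Bayesian message passing (Theorem \ref{bayes}), which for Gaussian amplitudes lies strictly below the spark level. For a fixed amplitude law bounded away from zero, tail minimization fails near the spark level however long it runs (Theorem \ref{never}).

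Section 2 proves the state evolution. Sections 3 and 4 treat success and failure, respectively.

\section{State Evolution of the Iterates}

For $u,v\in\R^N$ we use the normalized quantities
\[
\ip uv=\frac1N\sum_ju_jv_j,\qquad \|u\|=\ip uu^{1/2},\qquad |u|_1=\frac1N\sum_j|u_j|.
\]
For random variables, $\ip UV=\E UV$ and $\|U\|^2=\E U^2$. We write $(u^1,\dots,u^k)\Rightarrow(U_1,\dots,U_k)$ if the empirical law of the $N$ points $(u^1_j,\dots,u^k_j)$ converges, in probability, to the law of $(U_1,\dots,U_k)$ in the quadratic Wasserstein distance. This amounts to weak convergence together with convergence of second moments. If also $\|u^1\|_0/N\to\PP(U_1\ne0)$, then $\sgn u^1$ may be added to the list. ``With high probability'' (w.h.p.) means with probability tending to $1$. We put $\soft(y;a)=\sgn(y)(|y|-a)_+$, and $w\in a\,\partial|z|$ means that $|w|\le a$ and $wz=a|z|$.

Throughout, $A$ has independent $N(0,1)$ entries, $K=\ker A$, and
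\[
N\to\infty,\qquad m/N\to\delta,\qquad s/N\to\rho,\qquad 0<\rho<\delta<1.
\]
Except in Theorem \ref{spread}, the signal $x$ is deterministic, its support $S$ has $s$ elements, and $x\Rightarrow X$. Here $X=0$ with probability $1-\rho$,	and otherwise $X$ has a law $\mu$ on $\R\setminus\{0\}$ with finite variance, called the \emph{amplitude law}.

\begin{definition}\label{SE}
Let $G_1,G_2,\dots$ be standard normal variables, independent of each other and of $X$. Put $\cF_t=\sigma(X,G_1,\dots,G_t)$ and $\Omega_0=1$. At step $t\ge1$, look for $2t$ numbers $\sigma_t>0$, $\theta_t>0$ and $\alpha_{ti},\beta_{ti}\in\R$ ($i<t$) such that the variables
\begin{equation}\label{field}
\begin{gathered}
Y_t=X+\sigma_tG_t+\sum_{i<t}(\alpha_{ti}H_i+\beta_{ti}W_i),\\
Z_t=\soft(Y_t;\theta_t\Omega_{t-1}),\qquad H_t=Z_t-X,\qquad W_t=(Y_t-Z_t)/\theta_t
\end{gathered}
\end{equation}
satisfy the $2t$ equations
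\begin{equation}\label{system}
\PP(Z_t\ne0)=\delta,\qquad \E H_tW_i=\E H_iW_t=0\quad(1\le i\le t).
\end{equation}
If there is a solution, put $\Omega_t=\psi_t(|Z_t|)$ and continue. Under (R), $\psi_t=\psi$. Under (T), $\psi_t=1_{[0,\zeta_t]}$, where $\zeta_t>0$ is given by $\PP(|Z_t|>\zeta_t)=\rho$. Let $t_*\le\infty$ be the first step with no solution.
\end{definition}

The equations mirror two facts: a failed iterate has $m$ non-zero entries, and its error lies in $K$ while its dual solution lies in $K^\perp$.

At step $t$ we abbreviate $G=G_t$, $\Omega=\Omega_{t-1}$, $\cH=\operatorname{span}\{H_i:i<t\}$ and $\cW=\operatorname{span}\{W_i:i<t\}$. The spaces $\cH$, $\cW$ and $\R G$ are mutually orthogonal. Let $\Pi$ be the orthogonal projection onto $(\cH+\cW)^\perp$, and define
\begin{equation}\label{Delta}
\begin{gathered}
\mathcal C_t=\{V\in L^2(\cF_t):\ V\in\Omega\,\partial|X|,\ V\perp\cH\},\\
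\Delta_t=\sup_{V\in\mathcal C_t}\big(\ip GV-\sqrt{1-\delta}\,\|\Pi V\|\big).
\end{gathered}
\end{equation}
If $\mathcal C_t$ is empty, then $\Delta_t=-\infty$. Otherwise the supremum is attained, by weak compactness.

\begin{theorem}\label{main}
Use rule {\rm(T)} or {\rm(R)}, and fix a finite $t\le t_*$. The system \eqref{system} has exactly one solution if $\Delta_t<0$, and none if $\Delta_t\ge0$.
\begin{enumerate}
\item If $t<t_*$, then $(x,z^1,\dots,z^t)\Rightarrow(X,Z_1,\dots,Z_t)$. In particular, $\|z^t-x\|^2\to\E H_t^2>0$ in probability.
\item If $t=t_*$, then $\|z^t-x\|\to0$ in probability. If moreover $\Delta_t>0$, then $z^t=x$ w.h.p.
\item Under {\rm(T)}, if $t=t_*$, then $z^{t+1}=x$ w.h.p.
\end{enumerate}
Thus tail minimization recovers $x$ w.h.p.\ in a bounded number of iterations if and only if $t_*<\infty$.
\end{theorem}

For $t=1$, the condition $\Delta_1\ge0$ says that $\|G-aV\|^2\le\delta$ for some $a\ge0$ and $V\in\partial|X|$. That is,
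\[
\min_{a\ge0}\big\{\rho(1+a^2)+(1-\rho)\E(|G|-a)_+^2\big\}\le\delta,
\]
which is the known formula for $\rho\le\rho_{DT}(\delta)$ \cite{Stojnic09,ALMT}.

The proof uses three lemmas on random subspaces and three on Definition \ref{SE}. The first is Gordon's escape theorem \cite{Gordon}, \cite[Theorem 9.21]{FR}, in our normalization. A random subspace is called \emph{uniform} if its law is rotation invariant.

\begin{lemma}\label{gordon}
Fix $c,\eps>0$. Let $L$ be a uniform subspace of codimension $(c+o(1))N$ in a subspace $U\subset\R^N$. Let $\mathcal S\subset\{u\in U:\|u\|=1\}$ be closed, with width $\E\sup_{u\in\mathcal S}\ip gu\le\sqrt c-\eps$, where $g\sim N(0,I_N)$. Then $\PP(L\cap\mathcal S\ne\emptyset)\le e^{-\eps^2N/3}$ for large $N$.
\end{lemma}

The second is a standard estimate of Kashin type. It gives a truncated null space property in the sense of \cite{WY}.

\begin{lemma}\label{kashin}
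For $\rho'<\delta$ there is $C=C(\rho',\delta)$ such that w.h.p.\ the following hold for all $T$ with $|T|\le\rho'N$.
\begin{enumerate}
\item[(a)] $\|h\|\le C|h_{T^c}|_1$ for all $h\in K$.
\item[(b)] If $y\in\R^N$, $z$ minimizes $|z_{T^c}|_1$ on $y+K$, and $|J|\le N/(16C^2)$, then $\|z-y\|\le4C|y_{(T\cup J)^c}|_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\rho''\in(\rho',\delta)$. W.h.p.\ the operator norm of $A$ is at most $3\sqrt N$. For a Euclidean unit vector $u$ we have $\PP(\|Au\|_2\le4\gamma\sqrt N)\le(C_0\gamma)^m$, with $C_0=C_0(\delta)$. The $\rho''N$-sparse unit vectors have a $\gamma$-net of size at most $2^N(3/\gamma)^{\rho''N}$. So for small $\gamma$, w.h.p.\ $\|Au\|_2\ge\gamma\sqrt N$ for all of them.

Given $h\in K$, enlarge $T$ to a set $T'$ of size $\lfloor\rho''N\rfloor$ by adding the largest remaining entries of $h$. Then $\gamma\|h_{T'}\|\le3\|h_{T'^c}\|$, and each entry of $h$ outside $T'$ is $O(|h_{T^c}|_1)$. This proves (a).

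For (b), put $h=z-y$. By (a), $|h_J|_1\le\sqrt{|J|/N}\,\|h\|\le\frac14|h_{T^c}|_1$. Minimality gives $|h_{T^c}|_1\le2|h_J|_1+2|y_{(T\cup J)^c}|_1$. Hence $|h_{T^c}|_1\le4|y_{(T\cup J)^c}|_1$, and we apply (a) again.
\end{proof}

The third lemma adapts the conditioning method of \cite{Bolthausen,BM11} from matrix-vector products to solutions of linear systems. Let $\R^B$ be the space of vectors supported on $B$. Almost surely $A$ has full spark. Then for $|B|=m$ and $y\in\R^N$, each of the sets
\[
K\cap(y+\R^B),\qquad K^\perp\cap(y+\R^{B^c})
\]
consists of one vector. We call these vectors the answers to the \emph{primal} and the \emph{dual query} $(B,y)$.

\begin{lemma}\label{conditioning}
Make $n<\min(m,N-m)$ queries. Their types and their sets $B$ are fixed in advance, and each $y$ is a Borel function of the earlier answers. Let $\mathsf H$ and $\mathsf W$ be the spans of the primal and the dual answers, and let $U=(\mathsf H+\mathsf W)^\perp$. Conditionally on the answers, the following hold.
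\begin{enumerate}
\item[(a)] The subspace $L=K\cap U$ has a density $\varphi$ with respect to the uniform law on subspaces of $U$ of codimension $m-\dim\mathsf W$, and $\int\varphi^2\le(eN)^{4n^2}$.
\item[(b)] If $\mathsf W$ does not meet $y+\R^{B^c}$, the answer to a further dual query $(B,y)$ has an absolutely continuous law on $(y+\R^{B^c})\cap\mathsf H^\perp$.
\end{enumerate}
\end{lemma}

\begin{proof}
For subspaces $L,E\subset U$ of complementary dimensions, let $[L,E]$ be the absolute determinant of the union of their orthonormal bases. It satisfies $[L,E]=[U\ominus L,U\ominus E]$. If $M:U\to\R^c$ is standard Gaussian and $L=\ker M$, then $L$ is uniform, $L$ is independent of $MM^*$, and
\begin{equation}\label{det}
|\det(M|_E)|=\det(MM^*)^{1/2}\,[L,E].
\end{equation}

We need the following case of the Blaschke--Petkantschin formula. Let $F'\subset U$ have dimension $c+1$. Then the line $\ell=L\cap F'$ is uniform in $F'$. Given $\ell$, the subspace $L\ominus\ell$ of $U\ominus\ell$ has density proportional to $[L\ominus\ell,F'\ominus\ell]$. To see this, parametrize $M|_{F'}$ by its kernel $\ell$ and by $M_0=M|_{F'\ominus\ell}$. Tilting the kernel by $v\in F'\ominus\ell$ changes the value of $M$ at a unit vector of $\ell$ by $-M_0v$, so the Jacobian is $|\det M_0|$. Given $\ell$, the law of $M|_{U\ominus\ell}$ is therefore the Gaussian law weighted by $|\det M_0|$. Now apply \eqref{det} in $U\ominus\ell$.

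We claim that $\varphi(L)$ is proportional to a product of at most $n$ factors $[L,E_i]$, with the $E_i$ determined by the answers. Assume this, and make one more query. The claim is symmetric in $K$ and $K^\perp$, so we may take the query to be primal. If $\mathsf H$ meets $y+\R^B$, the answer is already known and nothing changes.

Otherwise, $F=\R^B+\R y$ has dimension $m+1$, the answer spans $K\cap F$, and $F\cap\mathsf H=\{0\}$. Full spark also gives $F^\perp\cap\mathsf W=\{0\}$. Hence the projection onto $U$ maps $F\cap\mathsf W^\perp$ bijectively onto a subspace $F'$ of dimension $m+1-\dim\mathsf W$. The answer and the line $\ell=L\cap F'$ determine each other. The law of $\ell$ is absolutely continuous, which gives (b) by symmetry. Given $\ell$, the subspace $L'=L\ominus\ell$ has density proportional to
\[
\varphi(\ell\oplus L')\,[L',F'\ominus\ell].
\]
Each old factor $[\ell\oplus L',E_i]$ is a constant multiple of $[L',E_i']$, where $E'_i$ is the projection of $E_i$ onto $U\ominus\ell$. This proves the claim.

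Now take expectations under the uniform law, and put $\xi_i=\log[L,E_i]-\E\log[L,E_i]$. The left side of \eqref{det} is distributed as a product of independent variables $\chi_1,\dots,\chi_c$, and the two factors on the right are independent. By Jensen's inequality, for $q\ge0$,
\[
\log\E e^{q\xi_i}\le\sum_{k=1}^c\big(\log\E\chi_k^q-q\,\E\log\chi_k\big)\le\frac{q^2}8\sum_{k=1}^c(\log\Gamma)''(k/2)\le q^2\log(eN).
\]
We used that $(\log\Gamma)''$ is decreasing and $(\log\Gamma)''(u)\le u^{-1}+u^{-2}$. Jensen's inequality also gives $\varphi\le\exp\sum_i\xi_i$. H\"older's inequality and the case $q=2n$ now yield (a).
\end{proof}

In the next three lemmas, steps $1,\dots,t-1$ of Definition \ref{SE} are assumed to have solutions. Identities between random variables hold almost surely.

\begin{lemma}\label{hilbert}
Let $H,V,W$ be square integrable, possibly on a larger probability space.
\begin{enumerate}
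\item[(a)] Suppose that
\begin{equation}\label{cones}
H\perp\cW,\quad\ip GH\ge\sqrt\delta\,\|\Pi H\|,\qquad V\perp\cH,\quad\ip GV\ge\sqrt{1-\delta}\,\|\Pi V\|.
\end{equation}
Then $\ip HV\ge0$. If $\ip HV=0$ and $\Pi H,\Pi V\ne0$, then both inequalities in \eqref{cones} are equalities, and
\begin{equation}\label{bessel}
G=\sqrt\delta\,\frac{\Pi H}{\|\Pi H\|}+\sqrt{1-\delta}\,\frac{\Pi V}{\|\Pi V\|}.
\end{equation}
\item[(b)] If $V$ agrees with an $\cF_{t-1}$-measurable variable outside an event $E\in\cF_{t-1}$, then $\ip GV\le\sqrt{\PP(E)}\,\|\Pi V\|$. When $\PP(E)>0$, equality forces $\Pi V\in\R\,G1_E$.
\item[(c)] The pair $(H,W)$ equals $(H_t,W_t)$ for a solution of \eqref{system} if and only if $W\in\Omega\,\partial|X+H|$, $H\perp\cW$, $W\perp\cH$, $H\perp W$, and \eqref{bessel} holds with $V=W$. In that case
\begin{equation}\label{norms}
\Pi H=H-\sum_{i<t}\alpha_{ti}H_i,\quad\|\Pi H\|^2=\delta\sigma_t^2,\quad\theta_t^2\|\Pi W\|^2=(1-\delta)\sigma_t^2.
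\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\ip HV=\ip{\Pi H}{\Pi V}$. The angles of $\Pi H$ and $\Pi V$ with $G$ are at most $\arccos\sqrt\delta$ and $\arccos\sqrt{1-\delta}$, whose sum is $\pi/2$. The second statement is the equality case of Bessel's inequality.

(b) We have $\ip GV=\ip{G1_E}{V}=\ip{G1_E}{\Pi V}$. Apply the Cauchy--Schwarz inequality.

(c) A pair has the form \eqref{field} exactly when $W\in\Omega\,\partial|X+H|$ and $\Pi H+\theta_t\Pi W=\sigma_tG$. Under the three orthogonality conditions, $\Pi H\perp\Pi W$. Gaussian integration by parts then gives $\|\Pi H\|^2=\sigma_t\ip GH=\sigma_t^2\,\PP(X+H\ne0)$. Both implications and the two norms follow. Projecting $H+\theta_tW=Y_t-X$ onto $\cH$ gives the formula for $\Pi H$.
\end{proof}

\begin{lemma}\label{nondeg}
Let $k<t$.
\begin{enumerate}
\item[(a)] The variables $X,Z_1,\dots,Z_k$ are linearly independent on the event $\{\Omega_k>0\}$.
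\item[(b)] Let $H=\sum_{i=1}^kc_iH_i$ with $c_k\ne0$. Then $\PP(H\ne0)\ge\delta$. If $\PP(X+H\ne0)\le\delta$, then $H=H_k$.
\item[(c)] Let $W=\sum_{i=1}^kc_iW_i$ with $c_k\ne0$. On $\{Z_k=0\}$ we have $W\neq0$ and $|W|\ne\Omega_{t-1}$.
\end{enumerate}
In particular, $H_1,\dots,H_{t-1},W_1,\dots,W_{t-1}$ are linearly independent.
\end{lemma}

\begin{proof}
Given $\cF_{k-1}$, the variable $Y_k$ is a non-degenerate Gaussian. Hence $Z_k$ has a positive conditional density on $\R\setminus\{0\}$, and it has an atom at $0$ exactly when $\Omega_{k-1}>0$.

(a) The case $k=0$ is clear. For $k\ge1$, the function $\psi_k$ is positive near $0$. So a combination that vanishes on $\{\Omega_k>0\}$ cannot involve $Z_k$, and it must then vanish almost surely. Use induction on $k$.

(b) Both $H$ and $X+H$ are non-zero on $\{Z_k\ne0\}$, an event of probability $\delta$. If $\PP(X+H\ne0)\le\delta$, then $X+H$ vanishes on $\{Z_k=0\}$. The variable
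\[
X+H-c_kZ_k=\Big(1-\sum_{i\le k}c_i\Big)X+\sum_{i<k}c_iZ_i
\]
is $\cF_{k-1}$-measurable, so it vanishes on $\{\Omega_{k-1}>0\}$. By (a), $c_i=0$ for $i<k$, and $c_k=1$.

(c) On $\{Z_k=0\}$ we have $W_k=Y_k/\theta_k$, so $W$ has no atoms there. If $k=t-1$, then $\Omega_{t-1}$ is constant on this event, and we are done. If $k<t-1$, condition on $\cF_{t-2}$. This fixes $W$. The conditional atoms of $\Omega_{t-1}$ lie in a fixed countable set, consisting of $\psi_{t-1}(0)$ and the values that $\psi_{t-1}$ takes on whole intervals. On $\{Z_k=0\}$ the variable $|W|$ avoids this set.
\end{proof}

\begin{lemma}\label{unique}
If \eqref{system} has a solution, then it is unique and $\Delta_t<0$.
\end{lemma}

\begin{proof}
Let $(H,W)$ come from a solution. Let $(H',W')$ either come from another solution, or be $(0,V)$ with $V$ attaining $\Delta_t\ge0$. Both pairs are orthogonal and satisfy \eqref{cones}. By monotonicity of the subdifferential, $(H-H')(W-W')\ge0$. Its expectation is $-\ip H{W'}-\ip{H'}W\le0$, by Lemma \ref{hilbert}(a). So the product and both inner products vanish.

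Suppose that $(H',W')=(0,V)$. By \eqref{field}, $H\ne0$ on $\{X\ne0\}$, so $W=V=\Omega\sgn X$ there. The event $\{X\ne0,\Omega>0\}$ has positive probability by Lemma \ref{nondeg}(a). On it, $W$ takes both signs given $\cF_{t-1}$. This is a contradiction.

In the other case, apply \eqref{bessel} to $(H,W)$, $(H',W)$ and $(H,W')$. We get $H'-cH\in\cH$ and $W'-c'W\in\cW$ for some $c,c'>0$. Given $\cF_{t-1}$, both $W$ and $W'$ equal $\pm\Omega$ for large $\pm G$. This forces $c'=1$ and $W'=W$. Then $X+H$ and $X+H'$ both vanish on $\{|W|<\Omega\}$. Hence the $\cF_{t-1}$-measurable variable $(1-c)X+(H'-cH)$ vanishes on $\{\Omega>0\}$. Lemma \ref{nondeg}(a) gives $c=1$ and $H'=H$. The pair determines the $2t$ numbers, by \eqref{norms} and linear independence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $h^i=z^i-x\in K$. By linear programming duality there is $w^i\in K^\perp$ with $w^i_j\in\omega_j^{i-1}\partial|z^i_j|$ for all $j$. Call step $i$ \emph{regular} if the support $B_i$ of $z^i$ has $m$ elements and $|w^i_j|<\omega^{i-1}_j$ for all $j\notin B_i$. At a regular step, $z^i$ and $w^i$ are unique. Let
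\[
p=\big(x,\sgn x,(h^i,w^i,\omega^i)_{i<t}\big),\qquad P=\big(X,\sgn X,(H_i,W_i,\Omega_i)_{i<t}\big).
\]
By \eqref{field}, $P$ generates $\cF_{t-1}$. We argue by induction on $t$, assuming that $p\Rightarrow P$ and that w.h.p.\ all steps before $t$ are regular. In $\R^N$, let $\Pi$ denote the projection onto the orthogonal complement $U$ of $\{h^i,w^i:i<t\}$.

\medskip
\emph{Step 1: Gordon's theorem survives the earlier steps.}
Fix a small $\eps>0$. Let $\mathcal G$ be the set of $g\in\R^N$ for which the empirical law of $(p,g)$ is within Wasserstein distance $\eps$ of the law of $(P,G)$. We claim that w.h.p., for all $h\in K$ and $w\in K^\perp$, there are $g',g''\in\mathcal G$ with
\begin{equation}\label{corr}
\ip{g'}{\Pi h}\ge(\sqrt\delta-2\eps)\|\Pi h\|,\qquad\ip{g''}{\Pi w}\ge(\sqrt{1-\delta}-2\eps)\|\Pi w\|.
\end{equation}

A \emph{history} is a list $\pi=(B_i,\epsilon^i)_{i<t}$ of $m$-element sets and sign vectors on them. For a fixed $\pi$, make in turn the primal queries $(B_i,-x)$ and the dual queries $(B_i,\omega^{i-1}\epsilon^i)$, computing the weights from the primal answers by the rule in use. Let $\mathcal E_\pi$ be the event that for each $i$ the answers $h^i,w^i$ satisfy $\sgn(x+h^i)=\epsilon^i$ on $B_i$ and $|w^i|<\omega^{i-1}$ off $B_i$. This event is determined by the answers. It occurs exactly when the steps before $t$ are regular with history $\pi$. So the events $\mathcal E_\pi$ are disjoint, and their union has probability tending to $1$.

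Fix $\pi$ and condition on its answers. Because $p\Rightarrow P$, it suffices to consider answers for which the empirical law of $p$ is within a fixed distance $o(1)$ of the law of $P$. By the law of large numbers, an independent $g\sim N(0,I_N)$ then lies in $\mathcal G$ with probability $1-o(1)$, uniformly. Therefore the closed set
\[
\mathcal S=\{u\in U:\ \|u\|=1,\ \ip gu\le\sqrt\delta-2\eps\text{ for all }g\in\mathcal G\}
\]
has width at most $\sqrt\delta-\eps$ for large $N$. By Lemma \ref{gordon}, Lemma \ref{conditioning}(a) and the Cauchy--Schwarz inequality, $K\cap U$ meets $\mathcal S$ with conditional probability at most $(eN)^{8t^2}e^{-\eps^2N/6}$. The same argument applies to $K^\perp\cap U$. Averaging over the disjoint events $\mathcal E_\pi$ proves the claim.

\medskip
\emph{Step 2: Passing to the limit.}
Let $\eps\to0$ slowly. We obtain events of probability tending to $1$ on which \eqref{corr} and Lemma \ref{kashin} hold and $p$ converges. It is enough to argue along an arbitrary sequence of outcomes from these events, and to identify all subsequential limits.

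Suppose that $h\in K$ and that $\|h\|$ stays bounded. Along a subsequence, the empirical law of $(p,g',h)$ converges weakly to that of some $(P,G',H)$, and $\|\Pi h\|\to\nu$. Here $G'$ is standard normal and independent of $P$. The arrays $p$ and $g'$ are uniformly square integrable, so their inner products with $h$ converge. The limiting Gram matrix of the $h^i,w^i$ is invertible by Lemma \ref{nondeg}. Hence
\begin{equation}\label{limit}
H\perp\cW,\quad\ip{G'}H\ge\sqrt\delta\,\nu,\quad\lim\|h\|^2-\|H\|^2=\nu^2-\|\Pi H\|^2\ge0.
\end{equation}

We apply this to $h=h^t$. To see that its norm is bounded, choose $a>0$ with $\PP(\Omega\le a)<\delta$, and let $T=\{j:\omega_j^{t-1}\le a\}$. Then $a|z^t_{T^c}|_1\le\ip{\omega^{t-1}}{|x|}$, and Lemma \ref{kashin}(a) applies. Include also $g''$ and the uniformly bounded vector $w^t$ in the limit, obtaining $G''$ and $W$. With $Z=X+H$, we have
\[
W\in\Omega\,\partial|Z|,\quad\PP(Z\ne0)\le\delta,\quad W\perp\cH,\quad W\perp H,\quad\ip{G''}W\ge\sqrt{1-\delta}\,\|\Pi W\|.
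\]

We now replace $G'$ and $G''$ by one variable. Put $D=Z+W$. Then $Z=\soft(D;\Omega)$ and $W=D-\soft(D;\Omega)$. Given $P$, both $H$ and $W$ are thus non-decreasing functions of $D$. By the conditional quantile transform, on a larger probability space there is a standard normal $G$, independent of $P$, such that $D$ is a non-decreasing function of $G$ given $P$. The Hardy--Littlewood rearrangement inequality, applied conditionally on $P$, gives $\ip GH\ge\ip{G'}H$ and $\ip GW\ge\ip{G''}W$. We may therefore regard $H$ and $W$ as elements of $L^2(\cF_t)$, with
\begin{equation}\label{both}
\ip GH\ge\sqrt\delta\,\nu\ge\sqrt\delta\,\|\Pi H\|,\qquad\ip GW\ge\sqrt{1-\delta}\,\|\Pi W\|.
\end{equation}

\medskip
\emph{Step 3: If $\nu>0$, the limit solves \eqref{system}.}
By \eqref{both}, $\Pi H\ne0$. Suppose that $\Pi W=0$. Then $W\in\cW$, and $E=\{|W|=\Omega\}$ belongs to $\cF_{t-1}$. We have $\PP(E)\le\delta$, by Lemma \ref{nondeg}(c) if $W\ne0$, and because $\PP(\Omega=0)<\delta$ if $W=0$. Outside $E$ we have $H=-X$. Lemma \ref{hilbert}(b) and \eqref{both} now force $\PP(E)=\delta$ and $\Pi H=cG1_E$ with $c>0$. So on $E$ the variable $Z$ takes both signs given $\cF_{t-1}$. But on $E\cap\{\Omega>0\}$, which has positive probability, $W\ne0$ and $WZ\ge0$. This is a contradiction.

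Hence $\Pi W\ne0$. By Lemma \ref{hilbert}(a) and (c), $(H,W)$ comes from a solution of \eqref{system}, and $\nu=\|\Pi H\|$. By \eqref{limit}, the second moments converge as well.

\medskip
\emph{Step 4: If $\nu=0$, then $\|h^t\|\to0$ and $\Delta_t\ge0$.}
Here $H\in\cH$ and $\|h^t\|\to\|H\|$. Suppose that $H\ne0$. Lemma \ref{nondeg}(b) gives $Z=Z_k$ for some $k<t$. Then $W=\Omega\sgn Z_k$ outside the event $E=\{Z_k=0\}$, of probability $1-\delta$. By Lemma \ref{hilbert}(b) and \eqref{both}, $\Pi W$ is a multiple of $G1_E$. As $\Pi W$ is bounded, it is zero. Thus $W\in\cW$.

Given $\cF_{t-2}$, every element of $\cW$ is constant on $\{Z_{t-1}>0\}$, whereas $\Omega=\psi_{t-1}(|Z_{t-1}|)$ is not. The event $\{Z_k\ne0\}$ either belongs to $\cF_{t-2}$ or contains $\{Z_{t-1}>0\}$. So $|W|=\Omega$ cannot hold throughout it, a contradiction. Hence $H=0$, and $W\in\mathcal C_t$ shows that $\Delta_t\ge0$.

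Steps 3 and 4, with Lemma \ref{unique}, give a dichotomy. If \eqref{system} has no solution, then $\Delta_t\ge0$ and $\|h^t\|\to0$ in probability. If it has one, then $\Delta_t<0$ and $(p,h^t,w^t)\Rightarrow(P,H_t,W_t)$.

\medskip
\emph{Step 5: Completing the induction when $t<t_*$.}
The weights $\omega^t$ converge jointly with the other vectors. Under (R) this follows from the continuity of $\psi$. Under (T) it holds because $|Z_t|$ has a positive density on $(0,\infty)$.

It remains to show that step $t$ is regular w.h.p. Almost surely, $x$ is the only solution of $Az=b$ with fewer than $m$ non-zero entries. Indeed, if $|B|<m$ and $S\not\subset B$, then $b$ lies outside the span of the columns indexed by $B$ with probability one. So w.h.p.\ $|B_t|=m$, and $\sgn z^t$ also converges jointly.

On $\{Z_t=0\}$ we have $H_t=-X$. By Lemma \ref{nondeg}(a), $H_1,\dots,H_t$ are linearly independent on this event. By uniform square integrability, one coordinate contributes $o(1)$ to a Gram matrix. So w.h.p.\ the vectors $h^1,\dots,h^t$ are linearly independent on $B_t^c\setminus\{j\}$ for every $j$. Then no coordinate $j\notin B_t$ vanishes identically on $\R^{B_t^c}\cap\{h^1,\dots,h^t\}^\perp$. Also, w.h.p.\ $w^t\notin\operatorname{span}\{w^i:i<t\}$, since $\Pi W_t\ne0$.

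For each fixed history of length $t$, Lemma \ref{conditioning}(b) shows that, when these two properties hold, an equality $|w^t_j|=\omega^{t-1}_j$ with $j\notin B_t$ has probability zero. There are finitely many histories, so step $t$ is regular w.h.p. This proves (1).

\medskip
\emph{Step 6: Exact recovery.}
Let $\Delta_t>0$, and suppose that $z^t\ne x$ along a sequence of outcomes as in Step 2. Put $h=h^t/\|h^t\|$. By convexity, the derivative of the objective of \eqref{LP} at $x$ in the direction $h$ is at most $0$. Take a limit as in \eqref{limit}, and identify $G'$ with $G$. If $V$ attains $\Delta_t$, then
\begin{equation}\label{descent}
\ip VH\le\E\big[\Omega H\sgn X+\Omega|H|1_{X=0}\big]\le0.
\end{equation}
The inequality for $V$ in \eqref{cones} is strict. So Lemma \ref{hilbert}(a) gives equality in \eqref{descent} and $\Pi H=0$. By \eqref{limit}, $\nu=0$, $H\in\cH$ and $\|H\|=1$. Equality in \eqref{descent} forces $V=\Omega\sgn H$ on $\{X=0,H\ne0\}$. Hence $V$ is $\cF_{t-1}$-measurable outside $\{H=0\}$, which has probability at most $1-\delta$ by Lemma \ref{nondeg}(b). Lemma \ref{hilbert}(b) now gives $\Delta_t\le0$, a contradiction. This proves (2).

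Under (T), $\|z^t_{T_t^c}\|\le\|z^t_{S^c}\|\le\|h^t\|$, and so
\begin{equation}\label{missed}
\|x_{T_t^c}\|\le2\|h^t\|.
\end{equation}
For every $u>0$ it follows that
\begin{equation}\label{count}
|S\setminus T_t|/N\le\PP(0<|X|\le u)+4\|h^t\|^2/u^2+o(1).
\end{equation}
At $t=t_*$ this gives $|S\setminus T_t|=o(N)$ in probability. Lemma \ref{kashin}(b) with $J=S\setminus T_t$ yields $z^{t+1}=x$ w.h.p., which is (3).
\end{proof}

\section{Success of Tail Minimization}

In this section we use rule (T). Our first result needs no assumption on the amplitudes near zero, in contrast with \cite{KXAH}. It covers, for example, signals with entries $0,\pm1$.

\begin{theorem}\label{two}
For every $\delta\in(0,1)$ and every amplitude law $\mu$, there is $\rho_2>\rho_{DT}(\delta)$ such that $z^2=x$ w.h.p.\ whenever $\rho<\rho_2$.
\end{theorem}

We need some bounds on the first step.

\begin{lemma}\label{first}
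Fix $\delta$ and $\mu$, and let $\rho_{DT}(\delta)<\rho<\delta$. Then $\theta_1\le\sigma_1/\sqrt\delta$ and $\sigma_1\le C_1$. If $\delta-\rho$ is small, then $\zeta_1\le C_1(\delta-\rho)\sigma_1$. Here $C_1$ does not depend on $\rho$.
\end{lemma}

\begin{proof}
Since $|W_1|=1$ with probability $\delta$, the first bound follows from \eqref{norms}. Put $a=\theta_1/\sigma_1$. Restricting to $\{X=0\}$ gives
\[
(1-\delta)\sigma_1\E(|G_1|-a)_+\le\E|Z_1|=\ip{W_1}{Z_1}=\ip{W_1}X\le\E|X|
\]
and
\[
(1-\delta)\,\PP(a<|G_1|\le a+\zeta_1/\sigma_1)\le\PP(0<|Z_1|\le\zeta_1)=\delta-\rho.
\]
These imply the other two bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{two}]
If $\rho\le\rho_{DT}$, then $t_*=1$ and Theorem \ref{main}(3) applies. We claim that $\sigma_1\to0$ as $\rho\downarrow\rho_{DT}$. Otherwise Lemma \ref{first} gives a limit point $(\sigma,\theta)$ with $\sigma>0$. It satisfies $\PP(|X+\sigma G_1|>\theta)=\delta$, so $\theta>0$. By continuity it solves \eqref{system} at $\rho=\rho_{DT}$, where there is no solution.

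Now $\|h^1\|^2\to\delta\sigma_1^2$. Take $C$ from Lemma \ref{kashin} for a fixed $\rho'\in(\rho_{DT},\delta)$. In \eqref{count}, choose $u$ small and then $\rho$ close to $\rho_{DT}$. This gives $|S\setminus T_1|\le N/(16C^2)$ w.h.p., and Lemma \ref{kashin}(b) yields $z^2=x$.
\end{proof}

The next theorem shows that the algorithm does reach the range proposed in \cite{LLM}, for a large class of signals.

\begin{theorem}\label{spread}
For all $0<\rho<\delta<1$ there are $\kappa>0$ and $t_0<\infty$ such that w.h.p.\ the following holds for all $s$-sparse $x$ simultaneously. If each interval $(u/2,u]$ with $u>0$ contains at most $\kappa N$ of the numbers $|x_j|$, then $z^t=x$ for all $t\ge t_0$.
\end{theorem}

\begin{proof}
Take $C$ from Lemma \ref{kashin} for some $\rho'\in(\rho,\delta)$. Put $k=\lfloor N/(16C^2)\rfloor$, $\kappa=1/(100C^2)$ and $T_0=\emptyset$. Let $a_t$ be the $(k+1)$-st largest magnitude of an entry of $x$ outside $T_t$, or $0$ if there is none.

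Summing over dyadic intervals, the entries of $x$ of magnitude at most $a_t$ contribute at most $2\kappa a_t$ to $|x|_1$. Lemma \ref{kashin}(b) and \eqref{missed} give
\[
\|z^{t+1}-x\|\le8C\kappa a_t,\qquad\|x_{T_{t+1}^c}\|\le16C\kappa a_t.
\]
If $a_t=0$, then $z^{t+1}=x$, and all later iterates equal $x$. If $a_t>0$, then at most $256C^2\kappa^2N\le k/2$ entries of $x$ outside $T_{t+1}$ have magnitude at least $a_t$. So either $a_{t+1}=0$, or at least $k/2$ non-zero entries of $x$ have magnitude in $[a_{t+1},a_t)$. These intervals are disjoint, so the second alternative occurs at most $2s/k\le32C^2$ times for large $N$.
\end{proof}

\begin{remark}
The hypothesis holds w.h.p.\ for independent amplitudes $\pm e^{\lambda G}$ with random signs, once $\lambda$ is large. On each coordinate plane, this is a probability measure equivalent to Lebesgue measure.
\end{remark}

\section{Failure of Tail Minimization}

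For $q\ge0$ let $\mmse(q)=\E\big(X-\E[X\mid\sqrt q\,X+G]\big)^2$, where $G$ is standard normal and independent of $X$. The number $\sup_qq\mmse(q)$ is the threshold in $\delta$ of Bayesian approximate message passing, an algorithm that knows the law of $X$ \cite{KMSSZ}. This algorithm sets the limit for a single convex penalty \cite{CM22} and for first-order methods \cite{CMW}. We show that it does so for iterated $\ell_1$ minimization too.

\begin{theorem}\label{bayes}
Use rule {\rm(T)} or {\rm(R)}. If $q^*\mmse(q^*)>\delta$ for some $q^*>0$, then $t_*=\infty$, and $\|z^t-x\|^2>\delta/q^*$ w.h.p.\ for every fixed $t$.
\end{theorem}

\begin{proof}
As in \cite{MW}, we orthogonalize the iterates. For $i<t_*$ put
\[
\gamma_i=\frac{1-\sum_{l<i}\alpha_{il}}{\sigma_i},\qquad O_i=\gamma_iX+G_i,\qquad e_i=\frac{H_i-\sum_{l<i}\alpha_{il}H_l}{\sigma_i},\qquad q_i=\sum_{l\le i}\gamma_l^2,
\]
and set $q_{t_*}=\infty$ if $t_*<\infty$. By \eqref{field}, the variables $Z_i$, $W_i$, $\Omega_i$ and $e_i+\gamma_iX$ are functions of $O_1,\dots,O_i$. For estimating $X$, these observations are equivalent to the single observation $\sqrt{q_i}\,X+G$. So $\E H_i^2\ge\mmse(q_i)$. We will show that
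\begin{equation}\label{nojump}
q\mmse(q)\le\delta\quad\text{whenever }q_{t-1}\le q<q_t,\quad t\le t_*.
\end{equation}
Then no $q_t$ exceeds $q^*$. Since $\mmse$ is non-increasing, the result follows from Theorem \ref{main}.

Fix $t$, and put $\bar q=q_{t-1}$ and $\bar e=\sum_{i<t}\gamma_ie_i\in\cH$. By \eqref{norms}, the $e_i$ are orthogonal with $\|e_i\|^2=\delta$. Hence $\|\bar e\|^2=\delta\bar q$. Call a variable \emph{known} if it is a function of $O_1,\dots,O_{t-1}$. Thus $\bar e+\bar qX$ is known.

We can find $\sigma\ge0$, $\vartheta>0$, $a\in\cH$, $v\in\cW$ and $W$ such that $e=G+v-\vartheta W$ satisfies
\begin{equation}\label{e}
\|e\|^2\le\delta,\qquad e\perp\cH,\qquad W\in\Omega\,\partial|\sigma e+X+a|.
\end{equation}
For $t<t_*$, take $\sigma=\sigma_t$, $\vartheta=\theta_t/\sigma_t$, $a=\sum_i\alpha_{ti}H_i$, $W=W_t$ and $e=e_t$. For $t=t_*$, take $\sigma=0$, $a=0$, and let $W$ attain $\Delta_t\ge0$. Since $|W|=\Omega$ on $\{X\ne0\}$, Lemma \ref{nondeg}(a) and (c) exclude $W\in\cW$. So we may take $\vartheta=\sqrt{1-\delta}/\|\Pi W\|$ and $e=G-\vartheta\Pi W$.

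Write $X+a=\chi X+(\text{known})$, where $\chi=\sigma\gamma_t$ if $t<t_*$, and $\chi=1$ if $t=t_*$. Each $q$ in \eqref{nojump} has the form $\bar q+\gamma^2$, with $\gamma=\lambda_0\chi$ and $0\le\lambda_0<1/\sigma$. Assume first that $\bar q>0$. For finite $\lambda\in[0,1/\sigma]$ define
\[
M_\lambda=\lambda(X+a)+\frac{(\lambda-\lambda_0)\chi}{\bar q}\,\bar e,\qquad f_\lambda=\soft(M_\lambda+G+v;\vartheta\Omega)-M_\lambda,
\]
and put $\phi(\lambda)=\chi\ip{\bar e}{f_\lambda}$, a continuous function of $\lambda$. The variable $M_\lambda-\gamma X$ is known. Hence $\bar e+\gamma f_\lambda+qX$ is a function of $O_1,\dots,O_{t-1}$ and $\gamma X+G$, and
\begin{equation}\label{estimate}
q^2\mmse(q)\le\|\bar e+\gamma f_\lambda\|^2=\delta\bar q+2\lambda_0\phi(\lambda)+\gamma^2\|f_\lambda\|^2.
\end{equation}

The variable $f_\lambda$ is the nearest point to $-M_\lambda$ in the convex set $\{G+v-\vartheta V:|V|\le\Omega\}$, which contains $e$. So $\ip{f_\lambda+M_\lambda}{f_\lambda-e}\le0$. The last condition in \eqref{e} gives $\ip{\sigma e+X+a}{e-f_\lambda}\le0$. Adding $\lambda$ times this inequality to the previous one, we get
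\begin{equation}\label{ball}
\ip{f_\lambda-\lambda\sigma e}{f_\lambda-e}\le-(\lambda-\lambda_0)\phi(\lambda)/\bar q.
\end{equation}
When the right side is at most $0$, $f_\lambda$ lies in the ball with diameter $[\lambda\sigma e,e]$, and so $\|f_\lambda\|^2\le\delta$.

If $\phi(0)\le0$, take $\lambda=0$. If $\phi$ has a zero, take that zero. In both cases \eqref{estimate} gives \eqref{nojump}. Otherwise $\phi>0$ throughout. For $\sigma>0$ this contradicts \eqref{ball} at $\lambda=1/\sigma$. For $\sigma=0$, the left side of \eqref{ball} is at least $-\delta/4$. So $\phi(\lambda)\to0$ as $\lambda\to\infty$, while $\|f_\lambda\|^2\le\delta$ for $\lambda\ge\lambda_0$, and \eqref{nojump} follows again.

Finally, if $\bar q=0$, then $\bar e=0$. Take $\lambda=\lambda_0$ and omit the second term of $M_\lambda$. Then \eqref{estimate} holds with $\phi=0$, and \eqref{ball} holds with right side $0$.
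\end{proof}

\begin{corollary}
Let $\mu=N(0,1)$. For every $\delta\in(0,1)$ there are $\rho_0<\delta$ and $c>0$ such that, if $\rho_0<\rho<\delta$, then $\|z^t-x\|\ge c$ w.h.p.\ for every fixed $t$, under either rule.
\end{corollary}

\begin{proof}
Put $O=\sqrt q\,X+G$ and $r=\PP(X\ne0\mid O)$. The law of total variance gives
\[
\mmse(q)=\frac\rho{1+q}+\frac q{(1+q)^2}\,\E\big[r(1-r)O^2\big].
\]
Take $\rho=\delta$ in this formula and let $q\to\infty$. The event $1\le|O|\le2$ has probability bounded below, and on it $r$ is of order $q^{-1/2}$. So $q\mmse(q)\ge\delta-\delta/q+c'q^{-1/2}>\delta$ for some large $q$. For this $q$ the strict inequality persists for $\rho$ near $\delta$. Apply Theorem \ref{bayes}.
\end{proof}

When the amplitudes are bounded away from zero, we can remove the restriction on the number of iterations.

\begin{theorem}\label{never}
Use rule {\rm(T)}. Fix $\delta$ and $\mu$, and assume that $|x_j|\ge1$ for all $j\in S$. There is $\rho_0<\delta$ such that for each $\rho\in(\rho_0,\delta)$ there is $\kappa>0$ with the following property. W.h.p., $|S\setminus T_t|>\kappa N$ for all $t\ge1$ simultaneously. In particular, no iterate equals $x$.
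\end{theorem}

\begin{proof}
Let $\eps=\delta-\rho$ be small, so that $\rho>\rho_{DT}(\delta)$. Put $\lambda=\sqrt{2\log(8/\eps)}$ and $\kappa=\eps/(8\lambda^2)$. We first claim that w.h.p.
\begin{equation}\label{local}
\|h\|\le\frac{5\lambda}\eps\,|h_{(S\cup J)^c}|_1\quad\text{for all }h\in K\text{ and }|J|\le\kappa N.
\end{equation}
Suppose that $\|h\|=1$ and $|h_{(S\cup J)^c}|_1\le\eps/(5\lambda)$. Splitting $g_{S^c}$ into $\soft(g_{S^c};\lambda)$ and a part bounded by $\lambda$, we find
\[
\ip gh\le\big(\|g_S\|^2+2\|\soft(g;\lambda)\|^2+2\lambda^2\kappa\big)^{1/2}+\eps/5.
\]
Since $\E(|G|-\lambda)_+^2\le e^{-\lambda^2/2}=\eps/8$, the set of such $h$ has width at most
\[
\sqrt{\delta-\eps/2}+\eps/5+o(1)\le\sqrt\delta-\eps/20+o(1).
\]
Lemma \ref{gordon} gives \eqref{local}.

By Theorem \ref{main}, w.h.p.\ $|z^1_{T_1^c}|_1\le\tau:=2\eps\zeta_1$. The tail never increases, because for $t\ge2$
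\[
|z^t_{T_t^c}|_1\le|z^t_{T_{t-1}^c}|_1\le|z^{t-1}_{T_{t-1}^c}|_1.
\]
So all these quantities are at most $\tau$.

Call $t$ \emph{good} if $|S\setminus T_t|\le\kappa N$. If $t$ is good, then \eqref{local} with $J=T_t\setminus S$ gives $\|h^t\|\le10\lambda\zeta_1$. If also $t\ge2$, then $d=|S\setminus T_{t-1}|/N$ satisfies
\[
d\le|x_{T_{t-1}^c}|_1\le\tau+\sqrt d\,\|h^t\|.
\]
By Lemma \ref{first}, $d\le2\tau+\|h^t\|^2=O(\eps^2\lambda^2)$, which is less than $\kappa$ for small $\eps$. So $t-1$ is good as well.

Thus, if any $t$ is good, then $t=1$ is good, and $\|h^1\|\le10C_1\lambda\eps\sigma_1$. For small $\eps$ this contradicts $\|h^1\|\to\sqrt\delta\,\sigma_1$.
\end{proof}

\begin{remark}
Some questions remain open. When $t_*=\infty$, we have not excluded recovery after a number of iterations that grows with $N$, except under the assumptions of Theorem \ref{never}. We have also not shown that the set of $\rho$ with $t_*<\infty$ is an interval. Complex matrices and the frame version of the algorithm in \cite{LLM} are not treated here.
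\end{remark}

\end{document}
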